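# Deterministic Streaming Partitioning of a Planted Bisection in Worst-Case Vertex Order

Claude

*Autonomous unpublished manuscript*

## Abstract

A streaming graph partitioner receives each vertex with its edges to earlier vertices and places all but $o(n)$ vertices on arrival. We study its memory in the planted partition model with two equal clusters, edge probabilities $p>q$ bounded away from $0$ and $1$, and gap $\varepsilon=p-q\ge n^{-1/2}$. The common-neighbor test of Tsourakakis needs a reference set of order at least $\varepsilon^{-4}$. We show that this exponent is optimal for deterministic algorithms in worst-case order.

Fix any deterministic partitioner with at most $\varepsilon^{-4}\exp(-25\sqrt{\log n\log\log n})$ bits. With high probability, moving $o(n)$ vertices to the end of the stream makes it misplace $(1/2-o(1))n$ vertices. No edge is altered. For $\varepsilon\gg n^{-1/2}\log n$, on the other hand, $O(\varepsilon^{-4}\log^2n)$ bits suffice to misplace only $o(n)$ vertices in every order, and $O(\varepsilon^{-2}\log^3n)$ bits suffice with private coins.

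## 1 Introduction

Distributed graph systems must spread vertices over machines while cutting few edges. Streaming partitioners [SK12, TGRV14] do so while the graph is being loaded. They have poor worst-case guarantees [Sta14], and their success is usually explained through the planted partition model.

Tsourakakis [Tso14] proposed classifying an arriving vertex by counting walks of length two through a reference set $R$. He analyzed this rule for random arrival order and gap $\varepsilon=\omega(1/\log n)$. The fourth power of the gap governs the approach in two ways. First, the counts being compared differ in mean by about $\varepsilon^2|R|$ and fluctuate by about $\sqrt{|R|}$, so the test needs $|R|\gtrsim\varepsilon^{-4}$. Second, his comparison of constant walk lengths, which follows Zhou and Woodruff [ZW04], gives the best gap at length two, of order $(\log n/n)^{1/4}$.

These statements concern particular statistics. We ask whether a general algorithm can do better. It can if it has private coins or a random order. Without either it cannot, although its input is a random graph.

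**Summary of our contributions.** We consider two equal clusters, $p,q$ bounded away from $0$ and $1$, and $\varepsilon\ge n^{-1/2}$. Vertices arrive with their edges to earlier vertices.

- Our main result, Theorem 1, concerns deterministic partitioners that defer $o(n)$ placements. To beat random guessing in every order they need $\varepsilon^{-4}n^{-o(1)}$ bits. The graph has exactly the planted distribution, and the adversary only postpones $O(n/\log n)$ vertices.

- Counting walks of length two matches this bound up to a factor $n^{o(1)}$, while private coins reduce the exponent from four to two (Theorem 2). These algorithms misplace $o(n)$ vertices when $\varepsilon\gg n^{-1/2}\log n$.

- Consequently, with $n\,\mathrm{polylog}\,n$ bits, the smallest gap that such a deterministic partitioner can handle in every order is $n^{-1/4\pm o(1)}$. This is the gap of the length-two method. Randomized partitioners reach $n^{-1/2+o(1)}$.

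**Structure of the paper.** Section 2 reviews earlier work and probabilistic tools. Section 3 states and proves the results. Section 4 lists what remains open.

## 2 Related Work

### 2.1 Existing Work

**Streaming partitioning.** Stanton and Kliot [SK12] introduced the problem. Stanton [Sta14] proved lower bounds using cycles and analyzed greedy rules on planted graphs. Yun, Lelarge and Proutiere [YLP14] gave low-memory algorithms for block models whose adjacency columns arrive in random order, and asked for the optimal memory in that setting.

**Streaming PCA.** Our randomized algorithm is a block power method [MCJ13]. Price and Xun [PX24] showed that a randomly started iteration can succeed in adversarial order with near-linear memory. Theorem 2(b) is a simple instance of that phenomenon, included for comparison. They also proved lower bounds for mergeable summaries and for high accuracy on constructed inputs. The first of these hides a vector among exchangeable decoys, an idea that we also use.

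**Memory lower bounds.** Garg, Hastings, Pabbaraju and Sharan [GHPS26] prove memory–sample tradeoffs for planted problems. Lower bounds specific to deterministic algorithms are known for cut problems [LNSW26], and there are lower bounds for algorithms whose coins are visible to the adversary [ABJ+22]. In these last two works the adversary chooses the data. Ours chooses only the order, and the bound we prove is false for randomized algorithms. We know of no earlier separation of this kind for the planted partition model.

### 2.2 Theoretical Preliminaries

Logarithms are natural, $n$ is large, and $L=\lceil\log n\rceil$. Random variables take finitely many values, and $D$ denotes relative entropy. For $Y\ge0$ write $\|Y\|=(\mathbb E Y^L)^{1/L}$. Markov's inequality gives
$$\Pr[Y>e^3\|Y\|]\le n^{-3}.\tag{1}$$
If $\Pr[Y>x]\le e^{-x}$ for all $x\ge0$, as happens when $\mathbb Ee^Y\le1$, then
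$$\|Y^+\|\le (L!)^{1/L}\le L.\tag{2}$$

The first lemma collects standard facts around the Garsia–Neveu inequality [Gar73].

**Lemma 1.** Let $(\mathcal F_i)$ be a filtration.

(a) If $a_i\ge0$, then $\|\sum_i\mathbb E[a_i\mid\mathcal F_i]\|\le L\|\sum_i a_i\|$.

(b) If $a_i\in[0,1]$ is $\mathcal F_i$-measurable, then $\|\sum_i a_i\|\le2\|\sum_i\mathbb E[a_i\mid\mathcal F_{i-1}]\|+L$.

(c) Suppose that, given $C$, the sequence $U=(u_1,\dots,u_m)$ has density $h$ with respect to a product law $\bigotimes_i\pi_i$, which may depend on $C$. Put $\kappa_i=D(\mathrm{law}(u_i\mid C,u_{<i})\,\|\,\pi_i)$. Then
$$\Big\|\sum_i\kappa_i\Big\|\le L\big(\|\log^+h(U)\|+L\big).$$
If $U$ and the $\pi_i$ are uniform and $C$ takes at most $e^k$ values, then $\mathbb E\sum_i\kappa_i\le k$ and $\|\sum_i\kappa_i\|\le L(k+2L)$.

*Proof.* Suppose $b_1,\dots,b_m\ge0$ are adapted, $Y\ge0$, and $\mathbb E[\sum_{i\ge j}b_i\mid\mathcal F_j]\le\mathbb E[Y\mid\mathcal F_j]$ for all $j$. The partial sums $A_j$ satisfy
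$$A_m^L\le L\sum_i b_iA_i^{L-1}=L\sum_j(A_j^{L-1}-A_{j-1}^{L-1})\sum_{i\ge j}b_i.$$
Hence $\mathbb EA_m^L\le L\,\mathbb E[A_m^{L-1}Y]$, and Hölder's inequality gives $\|A_m\|\le L\|Y\|$. Taking $Y=\sum a_i$ proves (a).

For (b), the inequality $e^a\le1+2a$ on $[0,1]$ gives $\mathbb E\exp(\sum a_i-2\sum\mathbb E[a_i\mid\mathcal F_{i-1}])\le1$. Apply (2).

For (c), let $h_i$ be the density of $u_{\le i}$ given $C$, with $h_0=1$. Given $(C,u_{<j})$, the sum $\sum_{i\ge j}\kappa_i$ has the same mean as $\log h_m-\log h_{j-1}$. So the first paragraph applies with $Y=\log^+h_m+\max_i\log(1/h_i)$. Since $1/h_i$ is a supermartingale, (2) applies to the maximum. In the uniform case, $h\le1/\Pr(C)$ and $\Pr[\log(1/\Pr(C))>k+x]\le e^{-x}$. Also $\mathbb E\sum\kappa_i=I(U;C)\le k$. ∎

By a *coupling of* a law $\nu$ on $\{\pm1\}^r$ we mean a joint law of $(u,x)$ with $u\sim\nu$ and $x$ uniform. Its *error in coordinate $\ell$* is $\mathbb E[\Pr(u_\ell\ne x_\ell\mid x)^2]$. The next lemma is a form of Marton's coupling [Mar96].

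**Lemma 2.** Given a coupling $\omega$ of $\nu$ and $H\subseteq[r]$, there is a coupling of $\nu$ whose errors in $H$ are at most those of $\omega$, and whose errors outside $H$ sum to at most $2D(\nu\,\|\,\mathrm{unif})$. The construction commutes with permutations and sign changes of the coordinates. It does not use $\omega$ when $H=\emptyset$.

*Proof.* Draw $(u_H,x_H)$ from its marginal under $\omega$, and draw the other coordinates of $x$ independently and uniformly. By Jensen's inequality the errors in $H$ do not increase.

Process the other coordinates in some order. Let $\beta_\ell$ be the $\nu$-mean of $u_\ell$ given the coordinates of $u$ drawn so far. Set $u_\ell=\operatorname{sign}\beta_\ell$ with probability $|\beta_\ell|$, and $u_\ell=x_\ell$ otherwise. Then $u\sim\nu$, and the error in coordinate $\ell$ is at most $\mathbb E\beta_\ell^2$. Pinsker's inequality and the chain rule give $\sum\mathbb E\beta_\ell^2\le2D(\nu\,\|\,\mathrm{unif})$. Finally, average over all orders. Convexity preserves the bounds. ∎

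## 3 Proposed Bounds

Sections 3.1–3.3 give the model, the results and two lemmas. Section 3.4 proves the upper bounds, and Sections 3.5–3.7 prove the lower bound.

### 3.1 Notation

An *array* is a sequence $U=(u_1,\dots,u_m)$ of $m\le n$ rows in $\{\pm1\}^r$. Its $\ell$-th column is $(u_{i\ell})_{i\le m}$. We write $|\cdot|$ for Euclidean and operator norms, and *whp* for probability $1-o(1)$.

### 3.2 Planted Partition Model

Let $n$ be even and let $\Psi:[n]\to\{\pm1\}$ be a uniformly random balanced labeling. Given $\Psi$, the edges of $G$ appear independently, with probability $p$ within clusters and $q$ across. We assume $\alpha\le q<p\le1-\alpha$ for a constant $\alpha>0$, on which implied constants may depend. Put $\bar p=(p+q)/2$ and $\varepsilon=p-q\ge n^{-1/2}$.

A *partitioner with $s\ge1$ bits* knows $n,p,q$ and keeps $s$ bits between arrivals. Its computation is otherwise unrestricted. It sees the name of each arriving vertex and its edges to earlier vertices. It then places the vertex irrevocably on machine $+1$ or $-1$, or defers it until the end. Placements are write-only; remembering them all would cost $O(n)$ bits. We count misplaced vertices under the better of the two matchings between machines and clusters.

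The lower bound holds even if the partitioner gets the ordered list of earlier names for free, ignores balance, and has its deferred vertices placed by an oracle.

### 3.3 Results and useful lemmas

**Theorem 1.** Fix a deterministic partitioner that defers $o(n)$ vertices and has
$$s\le\varepsilon^{-4}\exp\big(-25\sqrt{\log n\log\log n}\big)$$
bits. Then whp over $(\Psi,G)$ there is an order in which it misplaces $(1/2-o(1))n$ vertices. This order arises from $1,\dots,n$ by moving $O(n/\log n)$ vertices to the end.

**Theorem 2.** There are two partitioners, both exactly balanced and deferring nothing, such that whp over $(\Psi,G)$ the following hold for every order.

(a) The first is deterministic, uses $O(\varepsilon^{-4}\log^2n)$ bits, and misplaces $O(\varepsilon^{-2}\log n)$ vertices.

(b) The second is randomized and uses $O(\varepsilon^{-2}\log^3n)$ bits. With probability at least $1-1/n$ over its coins, it misplaces $O(\varepsilon^{-2}\log^2n)$ vertices.

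The plan for Theorem 1 is to run the algorithm on an auxiliary stream that superimposes $r\approx\sqrt s$ independent labelings. The memory holds about $s/r$ bits on a typical labeling. We generate edges from a slightly modified copy of the labelings, about which the memory knows nothing. If $\varepsilon^2\sqrt s$ is small enough, each arrival is then almost a planted arrival for any one labeling. The adversary can produce it by rejecting a few real vertices.

The difficulty is that the algorithm might concentrate on each labeling in turn, whereas we must protect one labeling for all $n$ steps. The following notion measures the modification column by column.

**Definition.** An array $X$ is a *mask of $U$ given $C$* if each $x_i$ is uniform and independent of $(C,u_{<i},x_{<i})$. Its *cost in column $\ell$* is
$$\mathrm{cost}_\ell=\sum_i\theta_{i\ell}^2,\qquad \theta_{i\ell}=\Pr(u_{i\ell}\ne x_{i\ell}\mid C,u_{<i},x_{\le i}).$$

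A mask is uniform and independent of $C$. Appending the same fresh uniform rows to both arrays preserves the mask property and the costs.

We build masks row by row. Let $\nu_i$ be the law of $u_i$ given $(C,u_{<i})$, and let $\kappa_i=D(\nu_i\,\|\,\mathrm{unif})$. Draw $(u_i,x_i)$ from a coupling of $\nu_i$ chosen as a function of $(C,u_{<i})$. If its errors are $b_{i\ell}$, then by Lemma 1(b)
$$\mathbb E\,\mathrm{cost}_\ell=\mathbb E\sum_i b_{i\ell},\qquad \|\mathrm{cost}_\ell\|\le2\Big\|\sum_i b_{i\ell}\Big\|+L.\tag{3}$$
This defines a joint law of $(C,U,X)$. When $(C,U)$ is already given, we sample $X$ from its conditional law with fresh coins. The *basic mask* uses Lemma 2 with $H=\emptyset$, so that $\sum_\ell b_{i\ell}\le2\kappa_i$.

The first lemma composes masks and discards conditioning.

**Lemma 3.** For $k=1,\dots,K$, let $(C_k,X^k)$ be generated from $(C_{<k},X^{k-1})$ and fresh coins. Suppose $X^k$ is a mask of $X^{k-1}$ given $C_{\le k}$, with costs $\mathrm{cost}^k_\ell$. Put $S_\ell=\sum_k(\mathrm{cost}^k_\ell)^{1/2}$. For any function $C$ of $C_{\le K}$, the array $X^K$ is a mask of $X^0$ given $C$, with
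$$\mathbb E\,\mathrm{cost}_\ell\le\mathbb ES_\ell^2,\qquad\|\mathrm{cost}_\ell\|\le L\|S_\ell^2\|.$$

*Proof.* By the chain rule and induction on $K$, the joint law is
$$\Pr(C_{\le K})\;2^{-mr}\prod_{k=1}^K\prod_{i=1}^m\Pr\big(x_i^{k-1}\mid C_{\le k},x^{k-1}_{<i},x^k_{\le i}\big).\tag{4}$$
So we may first draw $C_{\le K}$ and then, for $i=1,2,\dots$, draw $x_i^K,x_i^{K-1},\dots,x_i^0$. Each $x_i^K$ is uniform given all that precedes it, which proves the mask property.

When $x_i^{k-1}$ is drawn, it differs from $x_i^k$ in column $\ell$ with probability $\theta^k_{i\ell}$. A union bound and Jensen's inequality give
$$\theta_{i\ell}^2\le\mathbb E\Big[\Big(\sum_k\theta_{i\ell}^k\Big)^2\,\Big|\,C,x^0_{<i},x^K_{\le i}\Big].$$
By Minkowski's inequality, $\sum_i(\sum_k\theta^k_{i\ell})^2\le S_\ell^2$. Take expectations for the first bound and apply Lemma 1(a) for the second. ∎

The second lemma lowers the average cost of a mask to $O(r)$ at a small price in its tails.

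**Lemma 4.** Let $U$ be uniform, let $r\le n$, and let $C$ take at most $e^{r^2}$ values. Suppose $U$ has a mask $X'$ given $C$ with $\|\mathrm{cost}'_\ell\|\le V$ for all $\ell$, where $V\ge1$. Then it has a mask given $C$ with
$$\|\mathrm{cost}_\ell\|\le7LV\ \text{ for all }\ell,\qquad\frac1r\sum_\ell\mathbb E\,\mathrm{cost}_\ell\le50r.$$

*Proof.* The law $\omega_i$ of $(u_i,x_i')$ given $(C,u_{<i})$ is a coupling of $\nu_i$. By Jensen's inequality its errors satisfy $a_{i\ell}\le\mathbb E[(\theta'_{i\ell})^2\mid C,u_{<i}]$. By Lemma 1(a), $A_\ell=\sum_i a_{i\ell}$ has $\|A_\ell\|\le LV$.

Build the new mask row by row. At row $i$ apply Lemma 2 to $\omega_i$ and
$$H_i=\Big\{\ell:\sum_{j<i}b_{j\ell}\ge LV\Big\}.$$
Thus a column switches permanently to the old coupling once it has accumulated error $LV$. It follows that $\sum_i b_{i\ell}\le LV+1+A_\ell$, and (3) gives the norm bound.

Let $H$ be the set of columns that ever switch. The errors incurred by columns that have not yet switched total at most $2\sum_i\kappa_i$. By Lemma 1(c) this has mean at most $2r^2$, and hence $LV\,\mathbb E|H|\le2r^2$. Using (1) and $A_\ell\le n$,
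$$\sum_\ell\mathbb E\,\mathrm{cost}_\ell\le2r^2+\mathbb E\sum_{\ell\in H}A_\ell\le2r^2+e^3LV\,\mathbb E|H|+rn^{-2}\le50r^2.\qquad∎$$

### 3.4 Path-2 classification

*Proof of Theorem 2.* Let $d=\lceil C_0\varepsilon^{-2}\log n\rceil$ for a large constant $C_0$. Subtract from each adjacency entry the value $\bar p$ rounded to a multiple of $1/n$. For disjoint $d$-sets $T,R$, let $Y_{T,R}$ be the corresponding submatrix divided by $\varepsilon d/2$. Whp, for all such pairs,
$$\big|Y_{T,R}-\Psi_T\Psi_R^\top/d\big|\le1/100.\tag{5}$$
Indeed, apply Hoeffding's inequality on a pair of $1/4$-nets of the sphere, each of size at most $9^d$. A union bound over the nets and the at most $n^{2d}$ pairs of sets bounds the unscaled noise by $O(\sqrt{d\log n})$. Rounding adds at most $1$.

Let $R$ be the first $d$ arrivals and put $u=\Psi_R/\sqrt d$. Suppose we find a unit vector $w$ with $|\langle w,u\rangle|\ge1/2$, say with positive inner product. Place each later vertex $v$ by the sign of $\langle Y_{v,R},w\rangle$. Fewer than $d$ of these decisions are wrong, since a set $T$ of $d$ wrong ones would have $\Psi_T^\top Y_{T,R}w\le0$, contrary to (5).

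Vertices that arrive before $w$ is found are placed arbitrarily. If the stream ends first, the error bounds are trivial. Once a machine is full we use the other one, which at most doubles the number of errors. It remains to find $w$.

(a) Store the $d^2$ adjacency bits between $R$ and the set $T$ of the next $d$ arrivals. The matrix $Y_{T,R}^\top Y_{T,R}$ holds centered counts of walks of length two. Maximize its quadratic form over $w\in\{\pm d^{-1/2}\}^d$. By (5), $|\langle w,u\rangle|\ge0.98$.

(b) Split the next $Ld$ arrivals into blocks $T_1,\dots,T_L$ of size $d$. Put $F_j=Y_{T_j,R}^\top Y_{T_j,R}$ and $F=F_L\cdots F_1$. Draw $g$ uniformly from $\{1,\dots,n\}^d$, and let $w$ be the direction of $Fg$. Multiplication by $F_j$ can be accumulated one vertex at a time. Up to a common scale factor, this needs $O(d)$ integers of $O(\log^2n)$ bits.

By (5), $|F_j-uu^\top|\le0.03$. By induction, $|Fu|\ge0.87^L$ and $\langle Fu,u\rangle\ge0.99|Fu|$. The product of the top two singular values is submultiplicative, so those of $F$ satisfy $\lambda_1\lambda_2\le(1.03\cdot0.03)^L$. Therefore $\lambda_2\le n^{-3}|Fu|\le n^{-3}\lambda_1$.

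The top right singular vector $v$ has a coordinate of absolute value at least $d^{-1/2}$. Hence $|\langle g,v\rangle|\ge1/(2\sqrt d)$ with probability at least $1-1/n$. Since $|g|\le n\sqrt d$, both $Fg$ and $Fu$ then make an angle $O(1/n)$ with the top left singular line. So $|\langle w,u\rangle|\ge1/2$. ∎

If the order is independent of the graph, the coins in (b) can be removed, with success whp. Use the edges from $\lceil\log_2n\rceil$ extra arrivals to $R$ as the binary digits of $g$. Given $\Psi$ and $F$, the coordinates of $g$ are then independent, and each takes any one value with probability $n^{-\Omega(1)}$.

### 3.5 A stream with many labelings

We turn to Theorem 1. Include the latest decision $o_t\in\{-1,0,1\}$ in the state, with $0$ meaning deferral. Once the sequence of names is fixed, the partitioner is a sequence of maps
$$M_t=f_t(M_{t-1},y_t),$$
where $y_t\in\{0,1\}^{t-1}$ lists the edges to earlier arrivals. In this section and the next the maps are arbitrary but fixed. Set
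$$r=\max\{L,\lceil\sqrt{s+2}\rceil\},\qquad B=\big\lceil e^{\sqrt{\log n\log\log n}}\big\rceil,\qquad J=\big\lceil\sqrt{\log n/\log\log n}\,\big\rceil,$$
and put $V_j=B^4rL^{7j}$. There are at most $e^{r^2}$ states. Also $r\le n$, $L\le B\le n$ and $B^J\ge n$. Since $V_J=r\exp((11+o(1))\sqrt{\log n\log\log n})$, the hypothesis on $s$ gives
$$\varepsilon^2V_J\le L^{-7}.\tag{6}$$

For an array $Z$ and $c\in\{\pm1\}^r$, define a random adjacency vector $\mathrm{Edges}(Z,c)$ as follows. Flip each entry of $Z$ independently with probability $1/4$ to obtain $\tilde Z$. Then draw independent bits with means
$$\bar p+\varepsilon\,\phi(\langle\tilde z_i,c\rangle),\qquad\phi(x)=x\,\mathbf 1\{|x|\le\alpha/(2\varepsilon)\}.$$
These means lie in $[\alpha/2,1-\alpha/2]$.

A *routine* for an interval of steps $(t_0,t_1]$ and a fixed start state $M_{t_0}$ receives an array $U$ with $t_1$ rows. It performs those steps and returns an array $X$. It is *$V$-good* if the following hold when $U$ is uniform.

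- **(G1)** At each step $t$, it has computed $M_{t-1}$ and an array $Z^t$ using only $u_{<t}$, coins and maps before $f_t$. The array $Z^t$ is a mask of $u_{<t}$ given $M_{t-1}$, with $\|\mathrm{cost}_\ell\|\le V$ for all $\ell$. The routine draws $y_t\sim\mathrm{Edges}(Z^t,u_t)$ with fresh coins and updates the state.
- **(G2)** $X$ is a mask of $U$ given $M_{t_1}$, with $\|\mathrm{cost}_\ell\|\le V$ and $\mathbb E\,\mathrm{cost}_\ell\le50r$ for every $\ell$. No map after $f_{t_1}$ is used.
- **(G3)** The routine commutes in law with permutations of the columns, which leave the states unchanged.

**Lemma 5.** Every interval of at most $B^j$ steps in $[n]$ has a $V_j$-good routine for every start state.

*Proof.* Every construction below treats the columns symmetrically, so (G3) will hold throughout. We use induction on $j$.

**One step.** For the single step $t$, take $Z^t=u_{<t}$, which has cost zero. Condition on $c=u_t$ and take the basic mask of $u_{<t}$ given $M_t$.

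The law of $y_t$ is unchanged if one row $u_i$, $i<t$, is transformed by a signed permutation that fixes $c$. Hence $\nu_i$ is invariant under these transformations. They act transitively on the coordinates, so the errors $b_{i\ell}$ are equal for all $\ell$, and each is at most $2\kappa_i/r$. By Lemma 1(c) and (3), each cost has mean at most $2r$ and norm $O(Lr)$.

Remove $c$ from the conditioning by Lemma 3 with $K=1$. Then append an independent uniform row $x_t$, which adds at most $1$ to each cost. The means are now at most $2r+1$, and the norms are $O(L^2r)\le V_0$.

**The inductive construction.** Split an interval of at most $B^{j+1}$ steps into $B'\le B$ consecutive pieces of at most $B^j$ steps. Start with $X^0=U$. For piece $a=1,\dots,B'$, perform the following operations on the rows up to the end of that piece. Later rows are copied without being read.

1. Run the $V_j$-good routine on $X^{2a-2}$ from the current state. Let $X^{2a-1}$ be its output and $C_{2a-1}$ its final state.
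2. Record the set of columns that look expensive,
$$C_{2a}=\big\{\ell:\ \mathbb E[\mathrm{cost}_\ell^{2a-1}\mid C_{\le2a-1},X^{2a-1}]>50Br\big\}.$$
Let $X^{2a}$ be the basic mask of $X^{2a-1}$ given $C_{\le2a}$.

Each $X^k$ is uniform given $C_{\le k}$. So each call receives a uniform input, and the sequence satisfies the hypotheses of Lemma 3. The second operation makes the next input independent of which columns looked expensive. As $C_{2a}$ takes at most $2^r$ values, Lemma 1(c) and (3) give $\|\mathrm{cost}^{2a}_\ell\|=O(Lr)$.

**A column is rarely expensive.** Fix $\ell$. Let $I_a$ indicate the event $\mathrm{cost}_\ell^{2a-1}>50B^2r$, and let $N=\sum_aI_a$. Markov's inequality and (G2) give
$$\mathbb E[I_a\mid C_{\le2a-1},X^{2a-1}]\le\frac1B+\mathbf 1\{\ell\in C_{2a}\},\qquad\Pr[\ell\in C_{2a}\mid C_{\le2a-2}]\le\frac1B.$$
The variable $I_a$ depends only on $(C_{\le2a-1},X^{2a-2},X^{2a-1})$. In the factorization (4), sum out $X^0,X^1,\dots$ in this order, using the first inequality at each $X^{2a-2}$. Then use the second inequality for $a=B',\dots,1$. This yields
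$$\mathbb E2^N=\mathbb E\prod_a(1+I_a)\le\mathbb E\prod_a\Big(1+\frac1B+\mathbf 1\{\ell\in C_{2a}\}\Big)\le\Big(1+\frac2B\Big)^B\le e^2.$$

**The total cost.** With $S_\ell$ as in Lemma 3,
$$S_\ell^2\le3B\sum_a\mathrm{cost}_\ell^{2a}+150B^4r+3N^2\max_a\mathrm{cost}_\ell^{2a-1}.$$
The first term has norm $O(B^2Lr)$. The maximum has norm at most $B^{1/L}V_j\le eV_j$. The last term never exceeds $3n^3$, and $\Pr[N>6L^2]\le e^22^{-6L^2}$. So the event $N>6L^2$ contributes only $O(n^32^{-6L})=o(1)$ to its norm. Altogether,
$$\|S_\ell^2\|=O(L^4V_j).$$

By Lemma 3, $X^{2B'}$ is a mask of $U$ given the final state alone, with costs of norm $O(L^5V_j)$. Apply Lemma 4 and return the resulting mask. Its costs have norm $O(L^6V_j)\le V_{j+1}$. By symmetry all columns have the same mean cost, which is therefore at most $50r$. This proves (G2).

For a step $t$ in piece $a$, use the array $Z^t$ of the inner routine. Row $t$ of that routine's input is still $u_t$, and has not been read before step $t$. Apply Lemma 3 to the first $t-1$ rows of $X^0,\dots,X^{2a-2}$, followed by $Z^t$, and retain only $M_{t-1}$ in the conditioning. The costs have norm $O(L^5V_j)$, which proves (G1). ∎

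### 3.6 The view from one labeling

Run the $V_J$-good routine on all $n$ steps, with a uniform array $U$. Let $\sigma_t=u_{t1}$, and let $Q_t$ be the conditional law of $(\sigma_t,y_t)$ given $(\sigma_{<t},M_{t-1})$.

Let $P_t$ be the planted law given $\sigma_{<t}$. Under it $\sigma_t$ is uniform and, given $\sigma_t$, the bits $y_{ti}$ are independent with means $\bar p+\varepsilon\sigma_t\sigma_i/2$. At conditioning values of probability zero, set $Q_t=P_t$. Put $\delta=1/L$.

**Lemma 6.** Uniformly in $t$ and in the maps,

(a) $\mathbb E\sum_z\big(Q_t(z)-e^\delta P_t(z)\big)^+=O(n^{-3})$, where $z$ ranges over the values of $(\sigma_t,y_t)$;

(b) $\mathbb E\big|\mathbb E[o_t\sigma_t\mid\sigma_{<t},M_{t-1}]\big|\le r^{-1/2}$.

*Proof.* Abbreviate $M=M_{t-1}$, $\sigma=\sigma_{<t}$, $Z=Z^t$, $c=u_t$, $y=y_t$ and $V=V_J$. Let $\tilde Z$ be the noisy array used to draw $y$. By (G1), $c$ is uniform and independent of $(M,\sigma,Z,\tilde Z)$.

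**The rows of $\tilde Z$ have nearly the right means.** Given $(M,\sigma_{<i},\tilde z_{<i})$, the row $\tilde z_i$ is uniform. Define $\eta_i$ by
$$\mathbb E[\sigma_i\mid M,\sigma_{<i},\tilde z_{\le i}]=\tilde z_{i1}/2+\eta_i.$$
The conditional mean of $z_{i1}$ is $\tilde z_{i1}/2$, so $|\eta_i|\le2\mathbb E[\theta_{i1}\mid M,\sigma_{<i},\tilde z_{\le i}]$. Lemma 1(a) gives $\|\sum\eta_i^2\|\le4LV$.

Consider the reference law obtained by setting every $\eta_i$ to zero. Under it $\sigma$ is uniform. Given $\sigma$, all entries of $\tilde Z$ are independent, and $\tilde z_i$ has mean $\sigma_i\mathbf e_1/2$, where $\mathbf e_1$ is the first basis vector. Given $M$, the true law of $(\sigma,\tilde Z)$ has density
$$\rho=\prod_i\frac{1+\sigma_i(\tilde z_{i1}/2+\eta_i)}{1+\sigma_i\tilde z_{i1}/2}$$
with respect to the reference law. The $i$-th factor has conditional mean $1+4\eta_i^2/3$. Thus $\mathbb E[\rho\exp(-2\sum\eta_i^2)]\le1$.

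Given $(M,\sigma)$, the density of $\tilde Z$ with respect to its conditional reference law is $h=\rho/g$, where $g=2^{t-1}\Pr(\sigma\mid M)$. Since $\mathbb E[1/g]\le1$, two applications of (2) give $\|\log^+h\|\le8LV+2L$. Put
$$\mu_i=\mathbb E[\tilde z_i\mid M,\sigma,\tilde z_{<i}]-\sigma_i\mathbf e_1/2.$$
Apply Lemma 1(c) to $\tilde Z$ with $C=(M,\sigma)$. The reference law of each row is a product, so superadditivity of relative entropy and Pinsker's inequality give $|\mu_i|^2\le2\kappa_i$. Hence $\|\sum|\mu_i|^2\|=O(L^2V)$.

The vectors $\mu_i$ are independent of $c$. By Hoeffding's inequality, $\langle\mu_i,c\rangle^2\le10L|\mu_i|^2$ for all $i$, except with probability $2n^{-4}$. Together with (1), this shows that
$$\sum_i\langle\mu_i,c\rangle^2=O(L^3V)$$
except with probability $O(n^{-3})$.

**The edge probabilities are nearly planted.** Let $\mathcal H_i$ be generated by $(M,\sigma,c,\tilde z_{\le i},y_{\le i})$. Put $p_i=\Pr(y_i=1\mid\mathcal H_{i-1})$ and $p_i^0=\bar p+\varepsilon c_1\sigma_i/2$. Given $(M,\sigma,\tilde z_{<i})$, the pair $(c,y_{<i})$ is independent of $\tilde z_i$. Therefore
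$$p_i-p_i^0=\varepsilon(\langle\mu_i,c\rangle+\xi_i),$$
where $\xi_i$ is the conditional mean of the truncation error in $\phi$. Since $\langle\tilde z_i,c\rangle$ is a sum of $r$ independent signs, (6) gives
$$\mathbb E|\xi_i|\le2r\exp\big(-\alpha^2/(8\varepsilon^2r)\big)\le n^{-5}.$$
Using (6) again, except with probability $O(n^{-3})$ we have
$$\sum_i(p_i-p_i^0)^2=O(\varepsilon^2L^3V)=O(L^{-4}).\tag{7}$$

**Proof of (a).** Let $W=\prod_iW_i$, where $W_i=p_i/p_i^0$ if $y_i=1$ and $W_i=(1-p_i)/(1-p_i^0)$ otherwise. Given $\mathcal H_{i-1}$, the variable $\log W_i$ has mean $O((p_i-p_i^0)^2)$ and range $O(|p_i-p_i^0|)$. By Hoeffding's lemma there is a constant $C_1$ such that, for all $\lambda\ge1$,
$$\mathbb E\Big[W^\lambda\exp\Big(-C_1\lambda^2\sum_i(p_i-p_i^0)^2\Big)\Big]\le1.$$
Taking $\lambda=3L^2$ and using (7) gives $\Pr[W>e^\delta]=O(n^{-3})$.

Reweight the probability space by $1/W$ and call the result $\Pr^0$. This preserves the law of $(M,\sigma,c)$, and gives $(c_1,y)$ the conditional law $P_t$. For every event $\mathcal E$,
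$$\Pr(\mathcal E)\le e^\delta\,{\Pr}^0(\mathcal E)+\Pr[W>e^\delta].$$
Choosing $\mathcal E=\{Q_t(c_1,y)>e^\delta P_t(c_1,y)\}$ proves (a).

**Proof of (b).** Put $\gamma_\ell=\mathbb E[o_tc_\ell\mid M,Z]$. The signs $c_\ell$ are conditionally orthonormal, so Bessel's inequality gives $\sum_\ell\gamma_\ell^2\le1$. Given $M$, the array $Z$ is uniform, and $\mathrm{Edges}$ treats the columns symmetrically. Hence $\mathbb E\gamma_1^2\le1/r$. Finally, $\mathbb E[o_tc_1\mid\sigma,M]=\mathbb E[\gamma_1\mid\sigma,M]$. ∎

### 3.7 The arrival order

*Proof of Theorem 1.* **Removing the other labelings.** We use a discrete form of Markovian projection [Gyö86]. Consider the Markov chain on pairs $(\sigma_{\le t},M_t)$ that draws $(\sigma_t,y_t)$ from $Q_t$ and applies $f_t$. By induction, its law at each time equals that of $(\sigma_{\le t},M_t)$ in Section 3.6. So both parts of Lemma 6 hold for this chain.

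Modify $Q_t$ by removing its mass above $e^\delta P_t$ and using that mass to fill deficits below $P_t$. This gives a law $\tilde Q_t\le e^\delta P_t$. By Lemma 6(a), the chains driven by $Q_t$ and by $\tilde Q_t$ can be coupled to agree at all times, except with probability $O(n^{-2})$.

In the first chain, $\sum_{t\le T}o_t\sigma_t$ is a martingale of variance at most $n$ plus a drift bounded by Lemma 6(b). Hence in the $\tilde Q$-chain, for every $T\le n$ and every choice of maps,
$$\mathbb E\Big|\sum_{t\le T}o_t\sigma_t\Big|\le\frac n{\sqrt r}+\sqrt n+O(1/n)=o(n).\tag{8}$$
By (G1), $\tilde Q_t$ depends only on $f_1,\dots,f_{t-1}$. It is therefore determined by the names of the first $t-1$ arrivals.

**Realizing the chain in $G$.** The adversary scans the vertices $v=1,\dots,\lfloor(1-\delta)n\rfloor$. Suppose it has sent $t-1$ of them to the algorithm. It inspects only the pair $z$ consisting of $\Psi(v)$ and the edges from $v$ to those $t-1$ vertices. None of these edges has been inspected before.

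Let $P'$ be the law of $z$ given the history. At least $\delta n$ vertices are always unscanned. By Hoeffding's inequality for sampling without replacement, whp each label makes up at least a fraction $e^{-\delta}/2$ of them throughout the scan. While this holds, $P'\ge e^{-\delta}P_t$. If it ever fails, we count the run as a failure and continue the analysis with fictitious candidates drawn from $P'=P_t$.

The adversary sends $v$ with probability
$$e^{-2\delta}\,\tilde Q_t(z)/P'(z)\le1,$$
and postpones it otherwise. After the scan, it sends all remaining vertices.

Whatever the history, a candidate is sent with probability exactly $e^{-2\delta}$, and a candidate that is sent has law $\tilde Q_t$. So the indicators of being sent are independent. Whp the number $T$ of vertices sent during the scan satisfies $n-T=O(\delta n)$.

Condition on all the indicators. This fixes $T$, the names, and hence $f_1,\dots,f_T$. The labels and states then follow the $\tilde Q$-chain for these maps, extended arbitrarily beyond $T$. By (8) and Markov's inequality, whp $|\sum_{t\le T}o_t\sigma_t|=o(n)$.

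The postponed and deferred vertices number $o(n)$. The final assignment therefore has inner product $o(n)$ with $\Psi$, so it misplaces $(1/2-o(1))n$ vertices under either matching of machines to clusters. Since this randomized adversary succeeds whp, a successful order exists whp over $(\Psi,G)$. ∎

The adversary never uses future update maps. Conditioning on the coins thus extends Theorem 1 to randomized partitioners whose coins become visible once tossed, as in the white-box model of [ABJ+22]. Our adversary knows $\Psi$ and is computationally unbounded.

## 4 Conclusions

For two dense clusters and $\varepsilon=n^{-a}$ with fixed $0<a<1/2$, deterministic partitioning on arrival in worst-case order takes $n^{4a\pm o(1)}$ bits. Walks of length two attain this exponent. With private coins or random order, $n^{2a+o(1)}$ bits suffice.

Because of its $n^{o(1)}$ loss, Theorem 1 says nothing about inverse-polylogarithmic gaps, and it would be interesting to make that loss polylogarithmic. The proof also does not cover streams that reveal edges to future vertices, or algorithms that output the whole partition at the end.
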